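# Wide flat minima outlive connected clusters and stable algorithms in the binary perceptron at large negative margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary perceptron with Gaussian patterns and margin $\kappa<0$, taking first the number of weights and then $|\kappa|$ to infinity. Three events are expected to occur together in this model: the local entropy of maximum-margin solutions stops being monotonic, the solution space breaks up, and learning becomes hard. We locate them to leading order in units of $\alpha_0=\ln|\kappa|/(\kappa^2\Phi(\kappa))$.

The last two coincide, with hardness understood as failure of stable algorithms. They occur at constraint density $c_\star\alpha_0$, where the constant $c_\star$ is defined by a control problem. Below this density an efficient stable algorithm finds a cluster of almost maximal diameter. Above it all clusters have vanishing relative diameter and all stable algorithms fail.

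The local entropy transition, measured at resolution $\kappa^{-2}$ in relative distance, occurs only at $\sqrt{8\pi\ln|\kappa|}\,\alpha_0$. It therefore overestimates both thresholds by an unbounded factor.

## I. Introduction

Why can non-convex neural networks be trained? In the binary perceptron typical solutions are isolated [1], yet simple algorithms succeed. The accepted explanation is that algorithms are drawn to rare, dense regions of solutions, the wide flat minima [2]. These are detected by the local entropy, the normalized logarithm of the number of solutions at a given distance from a reference.

Baldassi, Malatesta, Perugini and Zecchina [3] applied this idea to the binary perceptron with negative margin. They computed with replicas the density $\alpha_{\rm LE}$ at which the local entropy of a maximum-margin reference becomes non-monotonic. They interpreted $\alpha_{\rm LE}$ as the point where robust solutions split into disconnected pieces, and observed that algorithms stop there.

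Abbe, Li and Sly proved that wide clusters exist at small density. They asked where such clusters disappear and whether this is the algorithmic threshold, and mentioned local entropy as a candidate criterion [4, Question 1].

We answer these questions to leading order as $\kappa\to-\infty$, with hardness restricted to stable algorithms. In this limit connectivity predicts the algorithmic threshold, including the constant, and local entropy does not.

Section II defines the model and reviews earlier work. Section III locates the local entropy transition. Section IV locates the break-up and compares the two. Section V concludes, and the appendices contain the remaining proofs.

## II. The model

Let $\xi$ be a $P\times N$ matrix of independent standard Gaussians, with $P=\lfloor\alpha N\rfloor$. Its rows $\xi^\mu$ are the patterns, and $\xi_i$ denotes a column. Put $\Delta(w)=\xi w/\sqrt N$. A configuration $w\in\{\pm1\}^N$ is a *solution* if $\Delta^\mu(w)\ge\kappa$ for every $\mu$.

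The distance $d(w,w')$ is the fraction of weights on which $w$ and $w'$ differ. A *cluster* is a connected component of the set of solutions under single flips.

We write $\Phi,\varphi$ for the normal distribution function and density, and $H(d)=-d\ln d-(1-d)\ln(1-d)$. Throughout,
$$k=-\kappa,\qquad \ell=\ln k,\qquad b=\frac{\ell}{k^2},\qquad \alpha_0=\frac b{\Phi(-k)},\qquad \alpha=c\,\alpha_0 .$$
The rescaled stabilities are $h^\mu(w)=k(\Delta^\mu(w)+k)$, so solutions are the configurations with $h\ge0$. "With high probability" (whp) refers to $N\to\infty$ at fixed $k$ and $\alpha$.

Let $\xi(0),\xi(1),\dots$ be the stationary Gaussian Markov chain of pattern matrices with entrywise correlation $e^{-2|t-t'|/N}$. An algorithm $\mathcal A(\xi,\omega)\in\{\pm1\}^N$, with internal randomness $\omega$, is *stable* if there are integers $m_N\to\infty$ with $m_N=o(N)$ such that
$$d\big(\mathcal A(\xi(0),\omega),\mathcal A(\xi(m_N),\omega)\big)\to0\quad\text{in probability.}$$
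Its running time is unrestricted.

### A. Related work

Li, Schramm and Zhou [5] showed that the capacity is asymptotic to $\ln2/\Phi(-k)$. They gave an algorithm at densities of order $\alpha_0/\ell$, and ruled out a class of stable algorithms above order $\ell\alpha_0$. Jo and Lee [6] determined the online threshold, which has order $\alpha_0/\ell$. Our control problem, and its dual with piecewise constant weights, are infinite-measure analogues of the ones they use, following [7].

Huang, Sellke and Sun [8] characterize by stochastic control the stability distributions that Lipschitz algorithms can reach; see also [9] for zero margin. The obstruction in [8] concerns ultrametric trees of solutions. To bound the diameter of a cluster we must exclude single paths, of any shape and length.

For the symmetric perceptron, the local entropy at small margin was studied in [10], and paths of solutions were studied non-rigorously in [11].

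## III. The local entropy of maximum-margin solutions

In this section $c$ may depend on $k$, within the range $\ell^{-1}\le c\le\ell^{3/4}$. Define $k_*$ by $\alpha\ln\Phi(k_*)=-\ln2$, so that $-k_*$ is the first-moment bound on the margin. Put $\tilde k=k_*+k^{-30}$, and call $\tilde w$ a *reference* if $\Delta(\tilde w)\ge-\tilde k$. Mills' ratio gives
$$h_0:=k(k-\tilde k)=(2+o(1))\ell .$$

We count solutions in thin shells:
$$\mathcal S(\tilde w,d)=\frac1N\ln\#\{\text{solutions }w:\ |d(w,\tilde w)-d|\le k^{-4}\}.$$
For standard normals $U,U'$ with correlation $1-2d$, let
$$\mathcal E(d)=\alpha\,\mathbb P(U'<-k\mid U\ge-\tilde k).$$

**Theorem 1.** Fix $\epsilon\in(0,\frac12)$. Let $k$ be sufficiently large and $\ell^{-1}\le c\le\ell^{3/4}$. Whp references exist, so every maximum-margin configuration is a reference. Whp every reference $\tilde w$ satisfies
$$\sup_{0\le d\le1/2}\big|\mathcal S(\tilde w,d)-H(d)+\mathcal E(d)\big|\le b\,k^{-1/6}.\tag{1}$$
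Moreover, consider the pairs $d,d'\in[0,\frac12-\epsilon]$ with $d'\ge d+k^{-2}$.

1. If $c\le(1-\epsilon)\sqrt{8\pi\ell}$, then $\mathcal S(\tilde w,d')>\mathcal S(\tilde w,d)$ for all such pairs.
2. If $c\ge(1+\epsilon)\sqrt{8\pi\ell}$, then $\mathcal S(\tilde w,d')<\mathcal S(\tilde w,d)$ for some such pair.

Existence and (1) are proved in Appendix B. We deduce the transition here.

*Proof of parts 1 and 2.* The derivative of a bivariate normal distribution function in its correlation is its density. With $s=2k^2d$, this gives
$$\mathcal E'(d)=(1+o(1))\frac{c\,\ell}{\sqrt{\pi s(1-d)}}\exp\Big(-\frac{(s-h_0)^2}{4s(1-d)}\Big).\tag{2}$$
If $|s-h_0|\ge\ell^{2/3}$, this is uniformly $o(1)$, while $H'(d)\ge4\epsilon$. If $|s-h_0|\le\ell^{2/3}$, then $H'(d)=(2+o(1))\ell$ and the prefactor in (2) is $(2+o(1))\ell\,c/\sqrt{8\pi\ell}$.

So in case 1 we have $(H-\mathcal E)'\ge\epsilon$ on $(0,\frac12-\epsilon]$. In case 2 we have $(H-\mathcal E)'\le-\epsilon\ell/2$ whenever $|s-h_0|\le\sqrt{\epsilon\ell}$. The error in (1) is $o(k^{-2})$, and both claims follow. ∎

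We also record that
$$\mathcal E(d)\le\min\{2cb,\ 4\ell^{3/4}d\}.\tag{3}$$
The first bound is immediate from the definition and implies the second for $s\ge\ell$. For $s\le\ell$, integrate (2).

## IV. Break-up of the space of solutions

### A. A control problem

The stabilities near zero have intensity proportional to $\nu(dh)=e^h\,dh$. Let $X_0$ have the infinite law $\nu$, and let
$$X_j=X_{j-1}+r+\sqrt{2r}\,g_j$$
with independent standard normals $g_j$. Every $X_j$ has law $\nu$. Write $\|\cdot\|_\nu$ for the $L^2$ norm on this measure space.

A *plan* consists of $r>0$, $n\ge0$ and functions $u_j(X_0,\dots,X_{j-1})\ge0$ for $1\le j\le n$. Its *rate* is $\frac14\max_j\|u_j\|_\nu^2$. Its *defect* is $\|(X_n+r\sum_ju_j)_-\|_\nu$, where $x_-=\max(-x,0)$. Define
$$\frac1{c_\star}=\lim_{\beta\downarrow0}\ \inf\{\text{rate of a plan with defect at most }\beta\}.\tag{4}$$

### B. Connectivity and algorithms

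**Theorem 2.** We have $0<c_\star\le64$. For each fixed $c>0$ there is $C$ such that the following holds for all sufficiently large $k$.

1. If $c<c_\star$ and $\alpha=c\alpha_0$, a stable algorithm using $O(NP)$ arithmetic operations whp finds a solution whose cluster has diameter at least $1-C/\ell$.
2. If $c>c_\star$ and $\alpha\ge c\alpha_0$, then whp every cluster has diameter at most $C/\ell$. Moreover, every stable algorithm finds a solution with probability $o(1)$.

For part 1, the algorithm flips a few carefully chosen weights in each round, and so implements a plan (Appendix E).

For part 2, the dual of (4) gives a potential that is nonnegative at every solution (Appendix C). A geometric lemma turns any long path of solutions into short moves along which the potential telescopes. These moves cost more in probability than they gain in entropy (Appendix D).

### C. Comparison with the local entropy transition

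Combining the two theorems with (3) gives the following.

**Corollary.** Fix $c_1>c_\star$ and $\epsilon\in(0,\frac12)$. Let $k$ be sufficiently large and
$$c_1\alpha_0\le\alpha\le(1-\epsilon)\sqrt{8\pi\ln k}\;\alpha_0 .$$
Whp the local entropy of every maximum-margin solution is increasing in the sense of Theorem 1, and exceeds $(1-\epsilon)H(d)$ for all $d\in[k^{-2},\frac12]$. Nevertheless, whp all clusters have diameter $O(1/\ln k)$, and every stable algorithm fails whp.

## V. Conclusions

At large negative margin, wide clusters exist as long as stable algorithms succeed, to leading order. Wide flat minima persist up to a density larger by a factor of order $\sqrt{\ln|\kappa|}$. Counting the solutions around a reference thus does not reveal whether they are connected or accessible.

This factor grows slowly, so our results are compatible with the agreement observed at moderate margins in [3]. We have not evaluated $c_\star$, compared the thresholds at moderate $\kappa$, or excluded unstable algorithms.

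## Appendix A: Repairing and joining configurations

We use two standard Gaussian facts. First, if standard normals $U,U'$ have correlation $t$ and $x>0$, then considering $U+U'$ gives
$$\mathbb P(U,U'\le-x)\le\Phi(-x)\,e^{-x^2(1-t)/(2(1+t))}\le\Phi(-x)\,e^{-x^2(1-t)/4}.\tag{A1}$$
Second, by concentration, a standard Gaussian vector lies within distance $\sqrt{2u}+\sqrt{2v}$ of any given set of measure at least $e^{-u}$, except with probability $e^{-v}$.

**Lemma 1.** There is an absolute constant $C$ such that, for large $k$ and $1\le\alpha\le e^{k^2}$, whp the following hold for all $w$ and all $\beta\in(0,\frac12]$.

(a) If $\kappa'\le0$ and $\|(\kappa'-\Delta(w))_+\|_2\le\beta\sqrt N$, then some $w'$ with $d(w,w')\le2\beta$ has $\Delta(w')\ge\kappa'-Ck\beta^{9/20}$.

(b) If $d(w,w')\le\beta$, then $w$ and $w'$ are joined by single flips along which $\Delta\ge\min(\Delta(w),\Delta(w'))-Ck\beta^{9/20}-o(1)$.

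*Proof.* A union bound shows that whp $\sum_{i\in J}(\xi_i^\mu)^2\le Cj\ln(eN/j)$ for every $\mu$ and every set $J$ of any size $j\ge1$.

The partial colouring theorem [12] states the following. Given $m$ vectors $a\in\mathbb R^j$, a point $x\in[-1,1]^j$, and $t$ with $me^{-t^2/16}\le j/16$, there is $x'\in[-1,1]^j$ with at least half its coordinates in $\{\pm1\}$ and with $|a\cdot(x'-x)|\le t\|a\|_2$ for every $a$.

Apply it repeatedly, starting from $x=0$, to the vectors $(w_i\xi_i^\mu)_{i\in J}$ and the all-ones vector. One can take $t^2\le Ck^2\ln(eN/j)$. Summing over the halvings, every $J$ splits into $J_+,J_-$ with
$$\frac1{\sqrt N}\Big\|\sum_{J_+}w_i\xi_i-\sum_{J_-}w_i\xi_i\Big\|_\infty\le Ck\Big(\frac jN\Big)^{9/20},\qquad\big||J_+|-|J_-|\big|\le Ck\sqrt{j\ln N}.\tag{A2}$$

For (b), let $J$ be the set where $w$ and $w'$ differ. Flipping $J_+$ gives a midpoint whose $\Delta$ differs from the average of the endpoints by at most the first bound in (A2). Recurse on both halves. Sizes shrink to at most $2/3$ of their value until they fall below $N^{1/4}$, so the errors sum geometrically. Below that size, any order of flips changes $\Delta$ by $o(1)$.

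For (a), we first show that whp, for all $f\in\mathbb R^P$,
$$\sqrt N\|f\|_2\le2\|\xi^{\mathsf T}f\|_1/\sqrt N+100k\|f\|_1.\tag{A3}$$
Only unit vectors with $\|f\|_1\le\sqrt N/(100k)$ need attention. Splitting Gaussian entries at level $2k$ bounds the Gaussian width of this set by $\sqrt N/50+\sqrt Pe^{-k^2}\le\sqrt N/40$. By symmetrization and contraction, the expected supremum of $N\sqrt{2/\pi}-\|\xi^{\mathsf T}f\|_1$ over the set is at most $N/10$. Concentration gives $\|\xi^{\mathsf T}f\|_1\ge N/2$ there, which proves (A3).

Let $v=(\kappa'-\Delta(w))_+$. By (A3) and convex duality, some $y\in[-1,1]^N$ has $\|v-2\beta\Delta(y)\|_\infty\le100k\beta$. Since $\kappa'\le0$, the point $x=(1-2\beta)w+2\beta y$ satisfies $\Delta(x)\ge\kappa'-100k\beta$.

Write $x_i=w_i(1-2\theta_i)$ with $\theta_i\in[0,2\beta]$, and round $\theta$ digit by digit as in [13]. First truncate the binary expansions, with negligible error. Then, from the last digit $l$ to the first, let $J$ be the set of coordinates whose digit $l$ is one. Add $2^{-l}$ on the smaller of $J_\pm$ and subtract it on the other.

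The sum of the $\theta_i$ never increases, so $|J|\le2^{l+1}\beta N$. By (A2) the total error is at most $\sum_l2^{1-l}Ck(2^{l+1}\beta)^{9/20}$. At the end, $\theta$ is the indicator of at most $2\beta N$ flips. ∎

## Appendix B: Computation of the local entropy

We combine a second moment with concentration, as in [14], and then repair near-solutions, as in [15].

### 1. References exist

Let $Z$ count the configurations with $\Delta\ge-k_*$. By (A1), pairs at distance $d$ contribute to $\mathbb EZ^2/(\mathbb EZ)^2$ at exponential rate at most
$$H(d)-(1-e^{-k_*^2d/2})\ln2+3\Phi(-k_*).$$
For $d\ge1/k$ this is at most $e^{-k/3}$, because $H\le\ln2$. For $d\le1/k$ the same bound follows from $H(d)\le d\ln(e/d)$ and $(1-e^{-y})\ln2\ge\min(y,1)/3$. Hence $\mathbb P(Z>0)\ge\exp(-2Ne^{-k/3})$.

The function $\min_w\|(-k_*-\Delta(w))_+\|_2$ is 1-Lipschitz in $\xi$ and vanishes when $Z>0$. It is therefore whp at most $3e^{-k/6}\sqrt N$. Lemma 1(a) produces a reference.

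### 2. Reduction to a fixed reference, and the upper bound

The expected number of references is at most $\exp(CNk^{-29})$. So we may fix $\tilde w$, condition on its being a reference, and discard events of probability $N^{O(1)}\exp(-Nk^{-20})$.

Condition further on $\Delta(\tilde w)$. For $w$ at distance $d$, with $q=1-2d$,
$$\Delta(w)=q\,\Delta(\tilde w)+\sqrt{1-q^2}\;Ge_w.\tag{B1}$$
Here $G$ is a standard Gaussian matrix on $\tilde w^\perp$ and $e_w$ is a unit vector.

Let $p_\mu$ be the conditional probability that $w$ violates constraint $\mu$. As functions of $\Delta(\tilde w)$, the $p_\mu$ are independent. By Bernstein's inequality we may assume $|N^{-1}\sum p_\mu-\mathcal E(d)|\le k^{-5}$ at every distance.

The conditional mean number of solutions at distance $d$ is at most $\exp(NH(d)-\sum p_\mu)$. The function $H-\mathcal E$ varies by at most $k^{-3}$ across a shell. Markov's inequality therefore gives the upper bound in (1).

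### 3. The lower bound

For $d\le k^{-4}$ the shell contains $\tilde w$, which suffices. Let $k^{-4}\le d\le\frac12$, rounded to a multiple of $1/N$. Put $k'=k-k^{-6/5}$, and let $Z$ count the $w$ at distance $d$ with $\Delta(w)\ge-k'$.

Redefine $p_\mu$ for this margin and put $E=N^{-1}\sum p_\mu$. The change from $k$ to $k'$ raises $\mathcal E$ by at most $3cbk^{-1/5}$, and the derivation of (2) and (3) applies to $k'$ as well. We may therefore assume
$$E\le\mathcal E(d)+4cbk^{-1/5},\qquad E\le\min\{3cb,\ d\ell/4\}.\tag{B2}$$
Also $p_\mu=\Phi(-x_\mu)$ with $x_\mu\ge x:=(k'-q\tilde k)/\sqrt{1-q^2}$, and
$$x^2\ge k'^2-\tilde k^2=(4+o(1))\ell,\qquad x\ge\tilde k\sqrt d.\tag{B3}$$

Take $w,w'$ independent and uniform at distance $d$ from $\tilde w$. If they share a fraction $f$ of their flips, then $t=e_w\cdot e_{w'}=(f-d)/(1-d)$.

Let $\gamma_\mu(t)$ be the covariance of their indicators of violating constraint $\mu$. It is nonpositive for $t\le0$. By the Hermite expansion it is convex on $[0,1]$, and it vanishes at $0$. Thus $\gamma_\mu(t)\le tp_\mu$ on $[0,1]$, and by (A1)
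$$\gamma_\mu(t)\le100\,t\,p_\mu e^{-0.49x^2}\qquad(0\le t\le\tfrac1{100}).$$
Moreover $\mathbb EZ^2/(\mathbb EZ)^2\le\mathbb E_t\exp(2\sum_\mu\gamma_\mu(t))$.

By Hoeffding's hypergeometric bound, a value $t\ge0$ has probability at most $e^{-NI}$, where $I=d\cdot\mathrm{KL}(f\|d)$. The standard inequalities $\mathrm{KL}\ge(f-d)^2/(2f)$ and $\mathrm{KL}\ge f\ln(f/(ed))$ give
$$I\ge t\min(t,d)/16,\qquad I\ge td\ell/2\quad\text{if }t\ge\tfrac1{100}\text{ and }d\le\tfrac1k.$$

For $t\ge\frac1{100}$, these bounds and (B2) give $I\ge2Et$. For $0\le t\le\frac1{100}$, put $\theta=200Ee^{-0.49x^2}$. Then $\theta\le d/16$, so $\theta t-I\le4\theta^2$. By the Paley–Zygmund inequality,
$$\mathbb P(Z\ge\tfrac12\mathbb EZ)\ge e^{-4N\theta^2}/(4N+4).$$

Except with probability $\exp(-Nk^{-20})$, the matrix $G$ is thus within Frobenius distance $(3\theta+2k^{-10})\sqrt N$ of a matrix for which $Z\ge\frac12\mathbb EZ$. By (B2) and (B3), $\theta\sqrt d\le k^{-4.96+o(1)}$. So (B1) shows that at least $\frac12\mathbb EZ$ configurations at distance $d$ satisfy
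$$\|(-k'-\Delta(w))_+\|_2\le\beta\sqrt N,\qquad\beta=k^{-4.9}.$$

Since $Ck\beta^{9/20}\le k^{-6/5}$, Lemma 1(a) maps each of them to a solution in the shell. This map is at most $e^{NH(2\beta)}$-to-one. Finally,
$$N^{-1}\ln\mathbb EZ\ge H(d)-(1+k^{-1})E-o(1).$$
Together with (B2), this proves (1). ∎

## Appendix C: The dual of the control problem

Define
$$T_rV(h)=\mathbb E\,V(h+r+\sqrt{2r}\,g),\qquad Q_r^\lambda V=-\lambda\ln T_re^{-V/\lambda}.$$
Both are semigroups, and $T_r$ preserves $\nu$. The operator $Q^\lambda_r$ is monotone in $V$, nondecreasing in $\lambda$, and bounded above by $T_r$. Conjugating by $e^{h/2}$ shows that
$$\|T_sV\|_\nu\le e^{-s/4}\|V\|_\nu.\tag{C1}$$

Integrate $X_n+r\sum u_j$ against $\mathbf 1\{X_n<0\}$ and use (C1). This gives $1-\text{defect}\le4\max_j\|u_j\|_\nu$. Hence $c_\star\le64$.

**Lemma 2.** Let $c>c_\star$. There are $\eta,\varepsilon\in(0,1)$ and $C$ such that, for arbitrarily large $L$, there exist on $[0,L]$:

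- a nonincreasing step function $\lambda\ge1/(CL)$;
- a nondecreasing function $a$ with $a(0)=0$ and $a(L)\le c$;
- a bounded, jointly continuous family $V_s(h)\ge0$.

They satisfy the following.

(i) $V_0=0$ on $[0,\infty)$, $V_s=0$ on $[3L,\infty)$, and $\|V_s\|^2_\nu\le Ce^{-s/2}$.

(ii) If $0\le r\le\varepsilon$ and $s+r\le L$, then $V_{s+r}\le Q_r^{\lambda(s)}V_s$ and $a(s+r)-a(s)\ge(1+2\eta)\lambda(s)r$.

(iii) $c\int V_s\,d\nu\ge a(L)+\eta$ for all $s$.

*Proof.* Fix $c'\in(c_\star,c)$. Choose $\beta>0$ such that no plan has rate at most $1/c'$ and defect at most $2\beta$. Choose $0<r_0\le\min(1,\beta\sqrt{c'}/2)$, and $\eta>0$ with
$$(1+2\eta)(1+\eta)^2c'+\eta\le(1-2\eta)c.$$
Put $\varepsilon=\eta r_0$ and $L=nr_0$ with $n$ large.

*Continuous controls.* Interpolate the $X_j$, at step $r_0$, by a Brownian motion with drift $1$ and variance $2$ per unit time. For an adapted control $v\ge0$, put
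$$Y=X_n+\int_0^Lv_t\,dt,\qquad C_j=\frac14\int_{(j-1)r_0}^{jr_0}\|v_t\|_\nu^2\,dt.$$
No control has $\|Y_-\|_\nu\le\beta$ and $C_j\le r_0/c'$ for all $j$. Otherwise take $u_1=0$, and let $u_{j+1}$ be the conditional expectation, given $X_0,\dots,X_j$, of the average of $v$ on the $j$th interval. By Jensen's inequality this plan has rate at most $1/c'$. Only the last interval is lost, so its defect is at most $\beta+2r_0/\sqrt{c'}\le2\beta$, a contradiction.

*Separation.* The quantities $C_j$ and $\|Y_-\|_\nu^2$ are convex in $v$. Hence there are $\lambda_j,A\ge0$ such that every control satisfies
$$\sum_j\lambda_jC_j+A\|Y_-\|_\nu^2\ \ge\ \sum_j\lambda_jr_0/c'+A\beta^2=1.$$
Raise $A$ to $\beta^{-2}$ and add $\eta c'/L$ to each $\lambda_j$. The left side remains at least $1$, and now $\sum\lambda_jr_0\le(1+\eta)c'$.

Start from $V_0=\beta^{-2}h_-^2$. The operators $Q$ keep it convex and nonincreasing, with Lipschitz derivative. So the feedback $v=-2\partial_hV/\lambda$ is an admissible control, and Itô's formula gives
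$$\int Q_{r_0}^{\lambda_1}\cdots Q_{r_0}^{\lambda_n}V_0\,d\nu\ge1.$$

*Sorting.* The function $Q^\lambda_{r_0}V$ is minus the logarithm of an $L^{1/\lambda}$ norm of $e^{-V}$. Minkowski's integral inequality therefore gives
$$Q_{r_0}^\lambda Q_{r_0}^{\lambda'}V\ge Q_{r_0}^{\lambda'}Q_{r_0}^\lambda V\qquad(\lambda'\ge\lambda).$$
So we may reorder the operators and apply the largest weights first. Let $\lambda(s)$ be the resulting nonincreasing, right-continuous step function, and $V_s$ the corresponding evolution of $V_0$. Then $\int V_L\,d\nu\ge1$, and the first inequality in (ii) holds.

*Truncation.* Cap $V_0$ at a constant so large that $\int V_L\,d\nu\ge1-\eta$. Since $h_-^2\le e^{-2h}$, we have $V_s\le\beta^{-2}e^{2L-2h}$.

Now replace each $V_s$ by $(V_s-\beta^{-2}e^{-4L})_+$. This preserves the first inequality in (ii), because $Q$ commutes with adding constants. It lowers $\int V_L\,d\nu$ by at most $2\beta^{-2}e^{-L}\le\eta$. With (C1), it gives (i).

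Finally, put $a(s)=(1+2\eta)\int_0^s\lambda((t-\varepsilon)_+)\,dt$. This gives the rest of (ii), and $a(L)\le(1+2\eta)(1+\eta)^2c'$. By (ii), $\int V_s\,d\nu$ is nonincreasing in $s$, so (iii) follows. ∎

## Appendix D: Absence of long paths

We treat clusters and algorithms together on the space $\mathcal X=\{\pm1\}^N\times\{0,\dots,N\}$, with metric
$$|(w,t)-(w',t')|=2k^2\big(d(w,w')+|t-t'|/N\big).$$
For $x=(w,t)$, let $h(x)$ be the stabilities of $w$ under $\xi(t)$, and call $x$ a solution if $h(x)\ge0$. An *$\varepsilon$-path* is a sequence whose consecutive points are within distance $\varepsilon$.

The correlation of $h^\mu(x)$ and $h^\mu(y)$ is at most $e^{-|x-y|/k^2}$. At bounded distance it equals $1-|x-y|/k^2+O(k^{-4})$. The bound $\sum_{i\le m}\binom Ni\le(eN/m)^m$ shows that a ball of radius $s$ has at most
$$(N+1)\exp\big(Nb(s+1/\ell)\big)\tag{D1}$$
points.

**Proposition.** Let $c>c_\star$ and $\alpha=c\alpha_0$. There are $\varepsilon,C_1>0$ such that, for large $k$ and then large $N$, the following holds with probability at least $1-e^{-N}$. No $\varepsilon$-path of solutions has endpoints at distance $C_1/b$ or more.

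### 1. A geometric lemma

A *box* is a subcube times an interval of times. Every point has a unique nearest point in a box, its *projection*. If $y$ is the projection of $z$, then $|x-z|=|x-y|+|y-z|$ for every $x$ in the box.

**Lemma 3.** Suppose an $\varepsilon$-path in $\Omega\subset\mathcal X$ joins $z_0$ to a point $z_\infty$ with $|z_0-z_\infty|>\Lambda+\varepsilon$. Then there are $z_1,\dots,z_m\in\Omega$ with the following properties. Let $B_j$ be the smallest box containing $z_0,\dots,z_j$, let $y_j$ be the projection of $z_j$ on $B_{j-1}$, and put $r_j=|z_j-y_j|$. Then:

(a) $0<r_j\le\varepsilon$, $\ r_j+r_{j+1}>\varepsilon$, and $\Lambda\le\sum r_j<\Lambda+\varepsilon$;

(b) for each $j$, either $y_j=z_{j-1}$ or $y_j\notin\Omega$.

*Proof.* Let $D(z)$ be the least total length of an $\varepsilon$-path in $\Omega$ from $z$ to $z_\infty$, with $D=\infty$ if there is none. When $0<D(z)<\infty$, fix a successor $z^+\ne z$ on a shortest path. We maintain the invariant that $z_j$ minimizes $D$ on $B_j$, and stop when $\sum r_j\ge\Lambda$.

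At step $j$, let $r(z)$ be the distance to $B_{j-1}$, and minimize $F=D+r$ on $\{r\le\varepsilon\}$. This set does not contain $z_\infty$. If $z$ is a minimizer and $r(z^+)\le\varepsilon$, then $z^+$ is also a minimizer.

Start from $z_{j-1}$ if it is a minimizer (case A), and from any minimizer otherwise (case B). Follow successors as long as $r\le\varepsilon$, and let $z_j$ be the last point reached. Thus $r(z_j^+)>\varepsilon$.

In case A, $z_j\ne z_{j-1}$ and $r_j=D(z_{j-1})-D(z_j)\ge|z_{j-1}-z_j|$. Hence $y_j=z_{j-1}$.

In case B, $y_j\in\Omega$ would give $D(y_j)\le F(z_j)<D(z_{j-1})$, against the invariant. This proves (b), and $r_j>0$ in both cases.

Every $z\in B_j$ has $r(z)\le r_j$, so $D(z)\ge F(z_j)-r(z)\ge D(z_j)$. The invariant persists.

It remains to compare consecutive steps. If step $j+1$ is in case A, then $r_{j+1}\ge|z_j-z_j^+|>\varepsilon-r_j$. Suppose it is in case B and $r_j+r_{j+1}\le\varepsilon$. Then $z_{j+1}$ was admissible at step $j$, with
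$$F(z_{j+1})\le D(z_{j+1})+r_{j+1}+r_j<D(z_j)+r_j=F(z_j).$$
This is a contradiction. ∎

### 2. Extracting an unlikely structure

Take the objects of Lemma 2, with $L$ large but independent of $k$. Constants in $O(\cdot)$ depend only on $c$. Set
$$\Lambda=L^2,\qquad K=\lceil2/b\rceil,\qquad\Gamma=\frac c{\min\lambda}=O(L),\qquad\rho_l=32L+16\,v_2(l),$$
where $2^{v_2(l)}$ is the largest power of two dividing $l$. Note that $\sum_{l\le K}\rho_l=O(KL)$.

Suppose an $\varepsilon$-path of solutions has endpoints at distance at least $4K\Lambda$. We record finitely many points in each of $K$ stages. A pattern $\mu$ is *active* in a stage if $h^\mu(x)<3L$ at some point $x$ recorded in that stage.

At stage $e$, let $R_e$ be the set of patterns active in no earlier stage. Define
$$\langle x,V\rangle=\frac1{Nb}\sum_{\mu\in R_e}V(h^\mu(x)),\qquad\Pi(x)=\max_s\frac{a(s)-\langle x,V_s\rangle}{\lambda(s)}\le\Gamma,$$
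where $s$ runs over the multiples of $2k^2/N$ in $[0,L]$. Taking $s=0$ shows that $\Pi\ge0$ at solutions.

To keep the stages apart, let $\mathcal P_l$ be the set of points recorded up to stage $l$, and put
$$\delta(x)=\min_{l<e}\big(\operatorname{dist}(x,\mathcal P_l)-\rho_l\big),\qquad\chi=(\Gamma+1-\eta\delta)_+,\qquad\Omega=\{\Pi\ge\chi\}.$$
At the first stage $\chi=0$. In general $\chi$ is $\eta$-Lipschitz, and $\delta>0$ on $\Omega$.

Let $z_0$ be the first point of the path from which on $\chi$ vanishes. The rest of the path lies in $\Omega$, so Lemma 3 applies. Let $s_j$ attain the maximum in $\Pi(z_j)$. There are two kinds of stage.

**Ordinary stage: every $s_j\le L-\varepsilon$.** Record $z_0$ and all $y_j,z_j$. By Lemma 3(a) these are $O(L^2)$ points. Define
$$W_e^\mu=\prod_j\exp\frac{V_{s_j+r_j}(h^\mu(y_j))-V_{s_j}(h^\mu(z_j))}{\lambda(s_j)}.$$
Since $\lambda$ is nonincreasing, Lemma 2(ii) gives
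$$\frac{\langle y_j,V_{s_j+r_j}\rangle-\langle z_j,V_{s_j}\rangle}{\lambda(s_j)}\ge(1+2\eta)r_j+\Pi(z_j)-\Pi(y_j)_+.$$
In both cases of Lemma 3(b),
$$\Pi(y_j)_+\le(\Pi-\chi)(z_{j-1})+\chi(z_j)+\eta r_j.$$
The values of $\Pi-\chi$ telescope, and therefore
$$\sum_{\mu\in R_e}\ln W_e^\mu\ge Nb\big((1+\eta)\Lambda-\Gamma\big).\tag{D2}$$

**Exceptional stage: some $s_j>L-\varepsilon$.** Record only $z_0$ and this $z_j$, and put $W_e^\mu=\exp(-L^3V_{s_j}(h^\mu(z_j)))$. Since $\Pi(z_j)\ge0$,
$$\sum_{\mu\in R_e}\ln W_e^\mu\ge-NbL^3a(L).\tag{D3}$$

The construction has two geometric properties.

*Linking.* For $e\ge2$, the starting point of stage $e-1$ has $\chi>0$ at stage $e$. So the path point just before the new $z_0$ had $\chi=0$ at stage $e-1$, and has $\chi>0$ now. Hence $z_0$ is within $\rho_{e-1}+O(L)$ of a previously recorded point.

Summing over stages, all recorded points lie within $2K\Lambda$ of the start of the path. The far endpoint thus always has $\chi=0$ and is far enough for Lemma 3. All $K$ stages can be completed.

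*Separation.* Among $n$ consecutive integers, one has $v_2\ge\lfloor\log_2n\rfloor$. Since $\delta>0$ on $\Omega$, points recorded in stages $e$ and $e-n$ are at distance at least
$$32L+16\lfloor\log_2n\rfloor-1.\tag{D4}$$

### 3. The union bound

A *record* lists the kinds of the stages, their points and their $s_j$, subject to the geometric relations above. We first count records.

The first point has $2^N(N+1)$ choices. By (D1), the links cost $\exp(Nb\,O(KL))$. In an ordinary stage, each $y_j$ lies in a box with at most $(\Lambda+1)Nb/(2\ell)$ free weights, and $z_j$ lies within $r_j$ of it. In an exceptional stage, $z_j$ lies within $\Lambda+1$ of $z_0$. For large $k$ and then large $N$, the number of records is thus at most
$$2^N\exp\big(NbK(\Lambda+O(L))\big).\tag{D5}$$

Now fix a record and a pattern, and drop the index $\mu$.

*One stage.* Let $k\to\infty$ along any sequence of records for which the distances, the $s_j$ and the $\lambda(s_j)$ of the stage converge. The density of $h(z_0)$, divided by $\Phi(-k)$, tends to $e^h$ and is at most $2e^h$. Given $h(z_0)=h$, the variables $h(x)$ converge jointly to $h+|x-z_0|+\zeta(x)$. Here $\zeta$ is centred Gaussian with
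$$\mathbb E\,\zeta(x)\zeta(x')=|x-z_0|+|x'-z_0|-|x-x'|.$$
The variable $W_e-1$ is bounded and vanishes unless the pattern is active. The conditional probability of being active has a Gaussian tail in $h$. So dominated convergence applies to $(\mathbb EW_e-1)/\Phi(-k)$.

By the projection identity, the limiting increment $h(z_j)-h(y_j)$ has law $N(r_j,2r_j)$ and is independent of the stabilities in $B_{j-1}$. By Lemma 2(ii), each successive factor of an ordinary $W_e$ then has conditional mean at most one. For an exceptional stage, use $e^{-u}\le1-u+u^2/2$ with Lemma 2(i) and (iii).

By compactness, for large $k$ and uniformly over records,
$$\frac{\mathbb EW_e-1}{\Phi(-k)}\le\begin{cases}1&\text{in an ordinary stage,}\\1-L^3(a(L)+\eta)/c&\text{in an exceptional stage.}\end{cases}\tag{D6}$$

*All stages.* Let $W$ be $W_e$ for the first stage $e$ in which the pattern is active, and $W=1$ if there is none. Then $\prod_\mu W^\mu=\prod_e\prod_{\mu\in R_e}W^\mu_e$. Since $W_e\ge0$,
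$$W\le1+\sum_e(W_e-1)+\sum_e\mathbf 1\{\text{active in stage }e\text{ and in an earlier one}\}.$$
By (A1) and (D4), each indicator has mean at most
$$O(L^4)\,\Phi(-k)\,e^{3L}\sum_{n\ge1}e^{-4L-2\lfloor\log_2n\rfloor}\le\Phi(-k).$$

The patterns are independent, and $P\Phi(-k)=cNb+O(1)$. Apply Markov's inequality to $\prod_\mu W^\mu$, using (D6) and $\eta L^3\ge(1+\eta)\Lambda$. The probability that every stage satisfies its inequality (D2) or (D3) is at most
$$\exp\big(-NbK((1+\eta)\Lambda-O(L))\big).$$
Multiplying by (D5) gives $2^N\exp(-NbK(\eta L^2-O(L)))\le e^{-N}$. This proves the Proposition, with $C_1=12\Lambda$. ∎

### 4. Proof of Theorem 2, part 2

Deleting patterns preserves solutions, so the Proposition holds for every $\alpha\ge c\alpha_0$. Paths with $t=0$ show that all clusters have diameter at most $C_1/(2\ell)$.

For algorithms we use the correlation argument of [16]. Suppose a stable algorithm succeeds with probability at least $p>0$ along a subsequence. Call two instances a *good pair* if the algorithm succeeds on both and its outputs are within distance $\varepsilon/(4k^2)$.

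The transition kernel of $\xi(t)$ is positive semidefinite. With stability, this shows that $(\xi(0),\xi(m_N))$ is good with probability at least $p^2/2$. Fix an $\omega$ for which this holds.

Let $n$ be the power of two with $N/2<nm_N\le N$. By reversibility and repeated Cauchy–Schwarz, the $n$ consecutive pairs $(\xi(im_N),\xi((i+1)m_N))$ are all good with probability at least $(p^2/2)^n=e^{-o(N)}$. On that event the outputs form an $\varepsilon$-path of solutions with endpoints at distance at least $k^2\ge C_1/b$. This contradicts the Proposition. ∎

## Appendix E: The algorithm and its cluster

The shrinking repair rounds follow Kim and Roche [17]. The use of a free block of weights to sweep out a cluster follows [4].

### 1. Description

Let $c<c_\star$, and choose $\tau\in(0,1]$ with $ce^{2\tau}<c_\star$. A small constant $\rho=\rho(\tau)\le1$ is fixed below. The process $X-2\tau$ has intensity $e^{2\tau}\nu$. Applying a plan from (4) to it gives controls with
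$$c\|u_j\|_\nu^2<4,\qquad c\,\Big\|\Big(2\tau-X_n-r\sum_ju_j\Big)_+\Big\|_\nu^2<\frac{\rho^2}{16}.\tag{E1}$$
By density in $L^2$, we may take the $u_j$ Lipschitz and compactly supported.

There are $n$ *steering* rounds, with $r_j=r$. They are followed by $J=\lceil2\log_2\ln N\rceil$ *repair* rounds, with $r_{n+i}=\rho4^{-i}$. Put $R_j=\sum_{i>j}r_i$ and $p=1/\lceil2k^2/\ell\rceil$.

Round $j$ has its own block $I_j$ of weights, whose size is the largest multiple of $1/p$ not exceeding $r_jN/\ell$. Initially all block weights equal $1-2p$. The other weights, a fraction $1-O(1/\ell)$, form an arbitrary fixed sign vector, the *seed*. Append one auxiliary Gaussian row to $\xi$. Let $h^{(j)}$ denote the stabilities after round $j$.

Round $j$ starts from a vector $u\in\mathbb R^P$, defined pattern by pattern.

- In a steering round, $u=u_j(Y_0,\dots,Y_{j-1})$, where $Y_i=h^{(i)}-R_i-r\sum_{l\le i}u_l$.
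- In repair round $i$, $u=2(\tau_i-h^{(j-1)})_+/r_j$, where $j=n+i$ and $\tau_i=\tau(1+2^{(1-i)/2})$.

The round is *admissible* if $\|u\|_2^2\le4Nb$; otherwise replace $u$ by $0$. Complete $u/(2\sqrt{Nb})$ to a unit vector $f$, using a nonnegative auxiliary coordinate. In $I_j$, set the $p|I_j|$ weights with the smallest scores $f\cdot\xi_i$ to $-1$, and the others to $+1$. The whole algorithm uses $O(NP)$ operations.

### 2. Effect of one round

Earlier rounds depend on $I_j$ only through the sum of its columns. The change of weights has sum zero, so its effect depends only on the centred columns, which are independent of the past. Their components orthogonal to $f$ are also independent of the scores.

Adding and subtracting an independent Gaussian along $f$ therefore gives
$$h^{(j)}=h^{(j-1)}+A_jr_ju+\sigma_jg_j,\qquad\sigma_j^2=4p(1-p)k^2|I_j|/N\le2r_j.\tag{E2}$$
Here $g_j$ is a standard Gaussian vector independent of the past, and $A_j$ is a scalar.

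The sum of the selected scores concentrates at $-|I_j|\varphi(\Phi^{-1}(p))$. Every block has size at least $N/(\ln N)^5$. Hence, uniformly in $j$,
$$A_j\to A(k)=k^2\ell^{-3/2}\varphi(\Phi^{-1}(p))\quad\text{in probability.}$$
As $k\to\infty$, $A(k)\to1$, and the large-$N$ limit of $\sigma_j^2$ tends to $2r_j$. In particular, whp every $A_j\ge\frac12$.

Put $F_j=h^{(0)}+\sum_{i\le j}\sigma_ig_i$, so that $h^{(j)}\ge F_j$. The processes $F^\mu$ are independent, and $F_j^\mu$ has law $N(k^2,\,k^2-\sum_{i>j}\sigma_i^2)$. In particular, $\mathbb P(F_j^\mu\le t)\le2\Phi(-k)e^t$ for $t\ge0$.

### 3. Steering and repair

As $k\to\infty$, the density of $F_0-R_0$ divided by $\Phi(-k)$ tends to $e^h$, and it is bounded by a constant multiple of $e^h$. The increments of $F_j-R_j$ tend to those of $X_j$. Moreover,
$$Y_j=F_j-R_j+r\sum_{i\le j}(A_i-1)u_i.$$
Apply the law of large numbers in $N$, then dominated convergence in $k$. By (E1), whp all steering rounds and the first repair round are admissible.

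Suppose repair round $i$ is admissible, and let $j=n+i$. By (E2), $h^{(j)}\ge\max(F_{j-1},\tau_i)+\sigma_jg_j$. Hence
$$(\tau_{i+1}-h^{(j)})_+\le D_i:=\big(\sigma_j|g_j|-0.4\,\tau2^{-i/2}-(F_{j-1}-2\tau)_+\big)_+ .$$
Use $\mathbb E(|g|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, the tail bound on $F$, and $c\le64$. With an absolute constant $C$, we obtain
$$\mathbb E\|D_i\|_2^2\le CNb\,e^{-\tau^22^i/(25\rho)}\le2^{-i}Nb\,r_{j+1}^2.$$
We fix $\rho$ so small that the last inequality holds for all $i\ge1$.

The next round is admissible if $\|D_i\|_2^2\le Nb\,r_{j+1}^2$. For each fixed $i$ this holds whp, by the law of large numbers. By Markov's inequality, it fails for some $i>i_0$ with probability at most $2^{-i_0}$. So whp all rounds are admissible.

Since $2^J\ge(\ln N)^2$, a union bound over the patterns gives $D_J=0$ whp. The output therefore has $h\ge\tau$, that is, margin at least $\kappa+\tau/k$.

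### 4. Stability and connectivity

We claim that for every $\theta>0$ there is $\gamma>0$ with the following property. Consider two runs with the same auxiliary row, with fixed seeds differing in at most $\gamma N$ places, and with standard Gaussian inputs satisfying $\|\xi-\xi'\|_{\rm op}\le\gamma\sqrt N$ whp. Then whp their outputs are within distance $\theta$.

All but a bounded number of blocks together contain fewer than $\theta N/2$ weights, so it suffices to induct over boundedly many rounds. Call two vectors *close* if their distance divided by $\sqrt N$ is whp bounded by a quantity tending to zero with $\gamma$.

Since $\|\xi\|_{\rm op}=O(\sqrt N)$, close weights give close stabilities. The controls are Lipschitz, so the vectors $\sqrt Nf$ are close, and so are the scores. The empirical law of the centred scores tends to a Gaussian, which has no atoms. The selected sets therefore differ in a vanishing fraction of places, and the new weights are close. This proves the claim, and with it stability.

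Now choose $\theta$ with $Ck\theta^{9/20}<\tau/k$, where $C$ is the constant of Lemma 1. Move the seed to its negative in a bounded number of steps of at most $\gamma N$ flips. Whp all the outputs have margin $\kappa+\tau/k$, and consecutive outputs are within distance $\theta$. By Lemma 1(b) they lie in one cluster, whose diameter is $1-O(1/\ell)$. This proves part 1 of Theorem 2.

Finally, (E1) holds with $n=0$ and $\tau=1$ for every sufficiently small $c>0$. The construction then gives a cluster of diameter $1-O(1/\ell)$, so part 2 forces $c_\star>0$. ∎
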